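# The hierarchy of mean-field dynamical closures detects the glass transition of the diluted *p*-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Glauber dynamics of the Ising $p$-spin model on regular hypertrees of connectivity $c$, for all $p,c\ge3$, through the Conditioned Dynamic Approximation of order $k$ with homogeneous initial conditions. Each order relaxes to the paramagnet at every positive temperature. We prove that the dynamical transition $T_d$, defined as the reconstruction threshold, is nevertheless encoded exactly in the dependence on $k$. The time needed to relax the energy after an infinitesimal temperature step is bounded in $k$ for $T>T_d$, grows at least as $k^2/\ln^2k$ at $T_d$, and grows exponentially for every $T<T_d$. The slowing down is caused by a quasi-local conserved quantity, the free energy of the glassy state. The same quantity controls the exact linear response of the energy in the paramagnetic state on large random regular hypergraphs. This response decays to zero if and only if $T>T_d$, and its relaxation time diverges strictly faster than $(T-T_d)^{-2}$.

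## I. INTRODUCTION

The stochastic dynamics of discrete variables on a sparse graph is governed by a master equation that can almost never be solved. A common remedy is to follow the probabilities of small groups of variables and to express larger groups in terms of them [1–3]. The resulting equations are accurate at high temperature, but they are known to fail near a dynamical glass transition [4].

Machado, Mulet and Ricci-Tersenghi [1] organized such closures in a hierarchy, the Conditioned Dynamic Approximation (CDA). For the diluted $p$-spin model they found that the second order displays a two-step relaxation. However, it ends in the paramagnetic state even below the dynamical temperature $T_d$. They expected higher orders to remain blind to the point-to-set correlation that defines $T_d$, and they supplied the missing divergence by rescaling time with a fitted power law.

Here we ask how the relaxation time of the closure depends on its order, and whether $T_d$ can be read from this dependence. We take $p\ge3$, connectivity $c\ge3$ and homogeneous states. Every fixed order does converge to the paramagnet (Theorem 1). But the time $\tau_k$ in which order $k$ relaxes the energy after an infinitesimal temperature step is bounded in $k$ if and only if $T>T_d$. At every $T<T_d$ it grows exponentially (Theorem 2).

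The proof also gives a result on the exact dynamics (Theorem 3). For $T>T_d$, the energy relaxation time $\tau$ after an infinitesimal step is finite, and
$$(T-T_d)^2\,\tau\longrightarrow\infty\qquad\text{as }T\downarrow T_d .$$
The closest earlier bounds are those of Montanari and Semerjian [4,5], which concern single-spin correlations. They prove that the relaxation time is at least proportional to the point-to-set length. With the predicted scaling of that length, this gives an exponent of at least $1/2$. Our bound concerns the energy, and it needs no scaling hypothesis.

Several other works are related. Hu and Ramanan [6] proved an H-theorem for a second-order closure of diffusions on regular trees, and Theorem 1 adapts that idea to spins and to all orders. The link between reconstruction and spectral gaps on trees goes back to Refs. [7,8], and our high-temperature bound modifies the argument of Ref. [8]. Efficient sampling up to reconstruction has recently been proved for pair interactions and for random $k$-SAT with large $k$ [9,10]. Those works also bound particular covariances by local gradients, but they address sampling rather than closures or critical exponents. Our lower bounds use Mazur's idea of projecting on conserved quantities [11], in the quasi-local form familiar from spin chains [12]. What we add is the conserved quantity, its exponential localization, and its continuation above $T_d$.

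Section II defines the closure of order $k$ and linearizes it. Section III states the growth laws and proves the upper bounds. Section IV constructs the conserved quantity and proves the lower bounds. Section V treats the exact dynamics. The H-theorem and the estimates on the broadcasting process are proved in the Appendices.

## II. CONDITIONED DYNAMIC APPROXIMATION OF ARBITRARY ORDER

Fix $p,c\ge3$. Let $\mathbb T$ be the infinite bipartite tree in which each spin $i,j,\dots$ belongs to $c$ plaquettes, and each plaquette $a,b,\dots$ contains $p$ spins. Distances are measured on $\mathbb T$, so plaquettes that share a spin are at distance 2. "Invariant" refers to the automorphisms that send spins to spins. We write $\partial i$ for the set of plaquettes containing $i$.

The Hamiltonian is $H=-\sum_a s_a$, with $s_a=J_a\sigma_a$ and $\sigma_a=\prod_{i\in a}\sigma_i$. The ferromagnet has $J_a=1$. Flipping spin $i$ reverses the variables $s_a$ with $a\in\partial i$, and we call the new configuration $s^i$. The Glauber generator is
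$$Lf=\sum_i r_i\,\Delta_if,\qquad \Delta_if(s)=f(s^i)-f(s),\qquad r_i=\tfrac12\Big[1-\tanh\Big(\beta\sum_{a\in\partial i}s_a\Big)\Big].\tag{1}$$
Put $\theta=\tanh\beta\in(0,1)$. The paramagnetic state is the reversible measure $\mu=\mu_\theta$ under which the $s_a$ are independent with mean $\theta$. Uniformly random spins correspond to $\mu_0$. Throughout, $C$ and $\kappa$ are positive constants that may change from line to line and never depend on $k$.

### A. The closure

For a node $v$ of either type, let the cluster $K_v$ be the set of plaquettes within distance $k-1$ of $v$. Call $v$ a *centre* if it is a plaquette and $k$ is odd, or a spin and $k$ is even. If $w$ is not a centre, then $K_w\subset K_v$ for all its neighbours $v$. A set of plaquettes lies in some cluster exactly when its diameter is at most $2(k-1)$.

A *state* $P$ is an invariant family of strictly positive laws $P_v$ on $\{\pm1\}^{K_v}$ that agree on overlaps. Its Markov extension $\nu_P$ is defined as follows. For a finite subtree $U$ whose leaves are centres, the marginal on $\bigcup_{v\in U}K_v$ is
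$$\nu_P=\prod_{v\in U\text{ centre}}P_v\Big/\prod_{w\in U\text{ not centre}}P_w^{\,\deg_Uw-1}.\tag{2}$$
These are consistent probability laws, because the nodes whose cluster contains a given plaquette form a subtree. The CDA-$k$ is the system
$$\frac{d}{dt}\,\mathbb E_Pf=\mathbb E_{\nu_P}Lf\qquad\text{for every function $f$ on a cluster.}\tag{3}$$
It keeps the joint laws of spins that are at most $k$ interactions apart, and it drops the conditioning on more distant ones. For $k=1,2$ it is the CDA-1 and the CDA-2 of Ref. [1], in the form that they take for initially uniform spins.

**Theorem 1.** *For every $k\ge1$ and $T>0$, every solution of (3) exists for all times and converges to the marginals of $\mu_\theta$.*

The proof is in Appendix A. The theorem covers the quench from infinite temperature, so no single order stays out of equilibrium. We therefore study how fast equilibrium is approached.

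### B. Linear response

For a finite set $A$ of plaquettes let
$$\chi_A=\prod_{a\in A}\frac{s_a-\theta}{\sqrt{1-\theta^2}} .$$
These functions are orthonormal in $L^2(\mu)$, whose norm we denote by $\|\cdot\|_2$. An *extensive observable* is a formal sum $F=\sum_{A\neq\emptyset}\hat F(A)\chi_A$ with invariant coefficients. Let $\mathcal H_k$ be the finite-dimensional space of those supported on sets of diameter at most $2(k-1)$, and let $\Pi_k$ be the truncation to $\mathcal H_k$. For $F\in\mathcal H_k$, $\Delta_iF$ is an ordinary local function and $LF\in\mathcal H_{k+1}$. Define
$$\langle F,G\rangle=\sum_{A\ni a}\frac{\hat F(A)\hat G(A)}{|A|},\qquad \mathcal E(F)=\frac p{2c}\,\mathbb E_\mu\big[r_i(\Delta_iF)^2\big],\tag{4}$$
and $\|F\|^2=\langle F,F\rangle$.

On a finite regular hypergraph whose girth is large compared with $k$, the formal sums become true functions. The quantities (4) are then the covariance and the Dirichlet form per plaquette. Hence $L$ is symmetric and $\mathcal E(F)=-\langle F,LF\rangle$. The energy fluctuation is proportional to the unit vector $h=\sum_a\chi_a$.

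Represent a state by its moments, $F=\sum_A(\mathbb E_P\chi_A)\chi_A\in\mathcal H_k$. To first order in $F$, Eq. (2) reads
$$\nu_P/\mu=1+\sum_A\hat F(A)\chi_A ,$$
where the sum runs over the sets contained in a cluster of $U$. Each such $A$ is counted exactly once. Indeed, the nodes of $U$ whose cluster contains $A$ form a subtree, in which the number of centres minus $\sum_w(\deg_Uw-1)$ equals one. The linearization of (3) is therefore
$$\dot F=L_kF,\qquad L_k=\Pi_kL|_{\mathcal H_k}.\tag{5}$$

Now start from $\mu_{\theta'}$ and evolve at $\theta$. The moments of $\mu_{\theta'}$ are $[(\theta'-\theta)/\sqrt{1-\theta^2}]^{|A|}$. So the normalized response of the energy to an infinitesimal temperature step is
$$\phi_k(t)=\partial_{\theta'}\,\mathbb E\,s_a(t)\big|_{\theta'=\theta}=\langle h,e^{tL_k}h\rangle .$$
Its integrated relaxation time, and the smallest decay rate of (5), are
$$\tau_k=\int_0^\infty\phi_k\,dt=\sup_{0\ne F\in\mathcal H_k}\frac{\langle h,F\rangle^2}{\mathcal E(F)},\qquad \lambda_k=\min_{0\ne F\in\mathcal H_k}\frac{\mathcal E(F)}{\|F\|^2}.\tag{6}$$
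We show below that $\lambda_k>0$. It follows from (6) that $\tau_k$ is nondecreasing in $k$ and that $\tau_k\le1/\lambda_k$.

## III. THE DYNAMICAL TRANSITION SEEN FROM THE HIERARCHY

The point-to-set correlation is computed by belief propagation with a frozen boundary [1,4]. In the plaquette variables, set $m^0_{j\to a}=1$ and, for $\ell\ge1$,
$$u^{\ell}_{a\to i}=\theta s_a\prod_{j\in a\setminus i}m^{\ell-1}_{j\to a},\qquad m^\ell_{j\to a}=\tanh\sum_{b\in\partial j\setminus a}\operatorname{artanh}u^\ell_{b\to j}.\tag{7}$$
With $s\sim\mu_\theta$, the cavity point-to-set correlation is $q_\ell(\theta)=\mathbb E\,m^\ell=\mathbb E(m^\ell)^2$. It decreases to a limit $q(\theta)$. The dynamical temperature $T_d$ is defined by
$$\theta_d=\tanh(1/T_d)=\inf\{\theta:q(\theta)>0\}.$$
We also put $X^\ell_a=\prod_{j\in a}m^\ell_{j\to a}$. It depends only on the plaquettes $b\ne a$ within distance $2\ell$ of $a$. The next two lemmas are proved in Appendix B. The first collects standard facts.

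**Lemma 1.**

1. *The function $q$ is nondecreasing and right-continuous, $0<\theta_d<1$, and $q(\theta_d)>0$. For $\theta<\theta_d$, $q_\ell$ decays doubly exponentially in $\ell$.*
2. *$X_a^\ell$ converges to a limit $X_a$, with $\|X_a^\ell-X_a\|_2^2=q_\ell^p-q^p$ and $\mathbb EX_a^2=q^p$. For odd continuous $g$, $\mathbb E\,g(X_a)=\mathbb E\,X_a\,g(X_a)$.*
3. *Let $\theta_1<\theta_2$. Obtain $s^{(1)}\sim\mu_{\theta_1}$ from $s^{(2)}\sim\mu_{\theta_2}$ by multiplying each plaquette by an independent sign of mean $\theta_1/\theta_2$. Then $\|X_a^{(1)}-X_a^{(2)}\|_2^2=q(\theta_2)^p-q(\theta_1)^p$.*

**Lemma 2.** *Let $\delta_0=(1-\theta_d)/2$. For every $\delta\in(0,\delta_0]$ there is a $\theta'\in[\theta_d,\theta_d+\delta]$ such that*
$$q_\ell(\theta')^p-q(\theta')^p\le Ce^{-\kappa\delta\ell}\qquad\text{for all }\ell .$$
*The constants depend only on $p$ and $c$.*

We can now state the main result.

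**Theorem 2.** *Let $p,c\ge3$ and $T>0$. Then $\tau_k\le1/\lambda_k\le C^k$, and:*

* *(a) if $T>T_d$, then $\inf_k\lambda_k>0$;*
* *(b) if $T=T_d$, then $\tau_k\ge\kappa k^2/\ln^2k$ for $k\ge2$;*
* *(c) if $T<T_d$, then $\tau_k\ge\kappa e^{\kappa k}$.*

*In cases (b) and (c) the response has a plateau. There is an $f>0$, independent of $k$, such that $\phi_k(t)\ge f$ for all $t$ up to the stated lower bound. The constants may depend on $p$, $c$ and $T$.*

We prove the upper bounds here. Let $\mathbb T_{a\to i}$ be the set of plaquettes in the component of $a$ after the edge $(a,i)$ is cut. For $F\in\mathcal H_k$ put
$$V=\sum_{A:\ A\cap\mathbb T_{a\to i}=\{a\}}\hat F(A)^2 .$$
By invariance, $V$ is the same for all edges. Every finite $A$ has an extreme element, so it appears in this sum for at least one edge. There are $p$ edges per plaquette, and therefore $\|F\|^2\le pV$. It suffices to bound $V$ by $\mathcal E(F)$. The rates are bounded below, so $\|\Delta_jF\|_2^2\le C\mathcal E(F)$.

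*Proof of (a).* Let $B$ consist of the first $\ell$ generations of $\mathbb T_{a\to i}$, with $a$ as the first. Let $I$ be the set of spins $j$ with $\partial j\subset B$. Define the local functions
$$G=\sum_{\emptyset\ne A\cap\mathbb T_{a\to i}\subset B}\hat F(A)\chi_A,\qquad g=\sum_{A\cap\mathbb T_{a\to i}=\{a\}}\hat F(A)\chi_{A\setminus a}.$$
Then $V=\|g\|_2^2=\mathbb E[G\chi_ag]$. Every set that occurs in $G$ has a deepest element in $B$, so $\|G\|_2^2\le|B|\,V$.

For $j\in I$, $\Delta_jG$ is the average of $\Delta_jF$ over the plaquettes of $\mathbb T_{a\to i}\setminus B$. Let $\mathsf E_I$ be the conditional expectation given the orbit of $s$ under flips of the spins in $I$. The Poincaré inequality on these finite orbits gives
$$\|G-\mathsf E_IG\|_2^2\le C_\ell\,\mathcal E(F).$$

Summing over the flips in $I$ is the belief propagation (7). With $Y=\prod_{j\in a\setminus i}m^{\ell-1}_{j\to a}$, it gives
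$$\mathsf E_Is_a=\frac{\theta+s_aY}{1+\theta s_aY},\qquad\text{hence}\qquad \|\mathsf E_I\chi_a\|_2^2\le C\,q_{\ell-1}^{\,p-1}.$$
The function $g$ depends only on plaquettes outside $\mathbb T_{a\to i}$. It is thus unaffected by these flips, and independent of $\chi_a$ and $\mathsf E_I\chi_a$. Consequently
$$V=\mathbb E[(G-\mathsf E_IG)\chi_ag]+\mathbb E[G\,g\,\mathsf E_I\chi_a]\le\sqrt{C_\ell\,\mathcal E(F)\,V}+V\sqrt{C\,|B|\,q_{\ell-1}^{\,p-1}} .$$
The volume $|B|$ grows exponentially in $\ell$, while $q_\ell$ decays doubly exponentially. We can therefore choose $\ell$, independently of $k$, so that the last term is at most $V/2$. Then $V\le4C_\ell\,\mathcal E(F)$. ∎

*Proof of $1/\lambda_k\le C^k$.* Let $V_n$ be the part of $V$ that comes from sets containing a plaquette at distance at least $2n$ from $a$. Thus $V_0=V$ and $V_k=0$. Fix $j\in a\setminus i$. For $A'$ disjoint from $\mathbb T_{a\to i}$, put
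$$f_{A'}=\sum_{\emptyset\ne S\subset\partial j}\hat F(A'\cup S)\chi_S .$$
Averaging $\Delta_jF$ over $\mathbb T_{a\to i}\setminus\partial j$ shows that $\sum_{A'}\|\Delta_jf_{A'}\|_2^2\le C\mathcal E(F)$. Since $\Delta_j\chi_a\neq0$,
$$\hat F(A'\cup\{a\})^2\le C\Big[\|\Delta_jf_{A'}\|_2^2+\sum_{S\ne\emptyset,\{a\}}\hat F(A'\cup S)^2\Big].$$
Each $S$ in the last sum contains some $b\ne a$. The set $A'\cup S$ meets $\mathbb T_{b\to j}$ only in $b$, and $A'$ is two units farther from $b$ than from $a$. Summing over the sets $A'$ that reach distance $2n$ from $a$ gives
$$V_n\le C[\mathcal E(F)+V_{n+1}]\qquad(n\ge1).$$
For $n=0$ we have $V_0=\hat F(\{a\})^2+V_1$. By invariance, $f_\emptyset$ equals $\hat F(\{a\})\sum_{b\in\partial j}\chi_b$ plus terms with $|S|\ge2$, and these terms are controlled by $V_1$. Since $\Delta_j\sum_b\chi_b\ne0$, the same recursion holds for $n=0$. Iterating it gives $V\le C^k\mathcal E(F)$. ∎

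## IV. A CONSERVED QUANTITY OF THE GLASS PHASE

In this section the constants are uniform for $\theta$ in compact subsets of $(0,1)$. Let $D_aF=F|_{s_a=1}-F|_{s_a=-1}$, so that
$$\tfrac12\sqrt{1-\theta^2}\,D_aF=\sum_{A\ni a}\hat F(A)\chi_{A\setminus a}.$$
We allow observables of infinite range, provided that
$$\|F\|_*^2=\sum_{A\ni a}\hat F(A)^2<\infty .$$
A spin flip is a sequence of $c$ plaquette reversals. Hence $\Delta_iF$ is a sum of $c$ terms $\pm D_aF$, each evaluated with some plaquettes of $\partial i$ reversed. This defines $\Delta_iF$ and $\mathcal E(F)$ for such observables, and
$$\|F\|\le\|F\|_*,\qquad\|\Delta_iF\|_2\le C\|F\|_*,\qquad\|F-\Pi_kF\|_*\to0 .$$

### A. The free energy of the state

**Lemma 3.** *For $\theta'\in[\theta_d,\theta_d+\delta_0]$ there is an extensive observable $W$, expanded in the basis of $\mu_{\theta'}$, such that*
$$D_aW=2\operatorname{artanh}(\theta'X_a),\qquad\Delta_iW=0 .$$
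*It satisfies $\|W\|_*\le C$ and $\hat W(\{a\})\ge\kappa$. Moreover, with $\ell=\lfloor(k-1)/2\rfloor$,*
$$\|W-\Pi_kW\|_*^2\le C\,[\,q_\ell(\theta')^p-q(\theta')^p\,].\tag{8}$$

*Proof.* For a finite ball $\Lambda$ of spins, let
$$W_\Lambda(s)=\ln\sum_{\eta\in\{\pm1\}^\Lambda}\ \prod_{b:\ b\cap\Lambda\ne\emptyset}\Big(1+\theta's_b\prod_{j\in b\cap\Lambda}\eta_j\Big).$$
Up to a constant, this is the log-partition function with the spins outside $\Lambda$ frozen. Clearly $\Delta_iW_\Lambda=0$ for $i\in\Lambda$.

We have $D_aW_\Lambda=2\operatorname{artanh}(\theta'X_a^\Lambda)$, where $X^\Lambda_a$ is the mean of $\prod_{j\in a}\eta_j$ with the factor $a$ removed. As $\Lambda$ grows, $X^\Lambda_a\to X_a$ in $L^2$ (Appendix B). Therefore every coefficient $\hat W_\Lambda(A)$ with $A\neq\emptyset$ converges. The limits are invariant, because the family $(X_a)$ is covariant. They define $W$, and both identities pass to the limit in $L^2$.

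The function $D_aW$ is bounded, so $\|W\|_*\le C$. By Lemma 1,
$$\hat W(\{a\})=\sqrt{1-\theta'^2}\;\mathbb E\big[X_a\operatorname{artanh}(\theta'X_a)\big]\ge\theta'\sqrt{1-\theta'^2}\;q(\theta_d)^p .$$
Finally, $\operatorname{artanh}(\theta'X_a^\ell)$ has no component on $\chi_{A\setminus a}$ when $A\ni a$ has diameter larger than $4\ell$. So the left side of (8) is at most $C\|X_a-X^\ell_a\|_2^2$. ∎

Thus $W$ is conserved by every spin flip, and it overlaps with the energy. The expression for $D_aW$ is the extrinsic log-likelihood ratio of coding theory [13].

### B. Changing the temperature

We now transport $W$ from $\theta'$ to any other $\theta$. Couple $s\sim\mu_\theta$ and $s'\sim\mu_{\theta'}$ as in Lemma 1(3), so that the hotter configuration is a noisy copy of the colder one. Then $\mathbb E[\chi'_a\mid s]=\rho\chi_a$, where $\rho\in(0,1]$ is the correlation coefficient of $s_a$ and $s_a'$. It is bounded below on compact sets and tends to one as $\theta'-\theta\to0$. Define $F=\mathbb E[W(s')\mid s]$, that is,
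$$\hat F(A)=\rho^{|A|}\,\hat W(A).$$
Then $\|F\|_*\le C$ and $\langle h,F\rangle\ge\kappa$, and the bound (8) also holds for $F-\Pi_kF$.

To compute $\Delta_iF$, write $x=s_{\partial i}$ and $R(x,y)=\mathbb P(s'_{\partial i}=y\mid s_{\partial i}=x)$. Let $w(y)$ be the change in $W(s')$ when $s'_{\partial i}$ is changed from $(1,\dots,1)$ to $y$. It is a bounded function of the remaining plaquettes, and $w(-y)=w(y)$ because $\Delta_iW=0$. We have
$$\Delta_iF=\sum_y\,[R(-x,y)-R(x,y)]\;\mathbb E[w(y)\mid s].\tag{9}$$
This identity is immediate for observables of finite range, and it extends by continuity in $\|\cdot\|_*$.

If $\theta\ge\theta'$, then $R(-x,-y)=R(x,y)$. Hence $\Delta_iF=0$: *the transported observable is still exactly conserved.*

If $\theta<\theta'$, each plaquette is reversed with conditional probability
$$\mathbb P(s'_a=-s_a\mid s_a)=\frac{(\theta'-\theta)(1-\theta's_a)}{2\theta'(1+\theta s_a)} .$$
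Therefore
$$R=\mathbb 1+(\theta'-\theta)\,Q+O\big((\theta'-\theta)^2\big),\tag{10}$$
where the bounded matrix $Q$ depends only on $\theta$. The identity matrix contributes nothing to (9), since $w$ is even. In both cases, then, $|\Delta_iF|\le C(\theta'-\theta)_+$.

### C. The lower bounds

For any $G\in\mathcal H_k$, the inequality $(1-e^{-x})^2\le x$ gives $\|G-e^{tL_k/2}G\|^2\le t\,\mathcal E(G)/2$. Since $\phi_k(t)=\|e^{tL_k/2}h\|^2$, the Cauchy–Schwarz inequality yields
$$\sqrt{\phi_k(t)}\,\|G\|\ \ge\ \langle h,G\rangle-\sqrt{t\,\mathcal E(G)/2}.\tag{11}$$

Take $\theta'$ from Lemma 2, transport $W$ to $\theta$, and set $G=\Pi_kF$. Then $\|G\|\le C$, $\langle h,G\rangle\ge\kappa$, and
$$\mathcal E(G)\le C\big[(\theta_d+\delta-\theta)_+^2+e^{-\kappa\delta k}\big].$$
By (11), there is an $f>0$ such that, for all $k$ and all $\delta\in(0,\delta_0]$,
$$\phi_k(t)\ge f\qquad\text{for}\qquad t\le\frac{\kappa}{(\theta_d+\delta-\theta)_+^2+e^{-\kappa\delta k}} .\tag{12}$$
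For $\theta>\theta_d$ choose $\delta=\min(\theta-\theta_d,\delta_0)$. For $\theta=\theta_d$ choose $\delta=\min\big(2\ln k/(\kappa k),\delta_0\big)$. These choices prove (c) and (b), and complete the proof of Theorem 2. ∎

## V. THE TIME SCALE OF THE EXACT DYNAMICS

Consider regular hypergraphs with $N$ spins and $M=cN/p$ plaquettes that converge locally to $\mathbb T$, as random regular hypergraphs do. Start the dynamics (1) with $s\sim\mu_\theta$. This is the usual planted preparation of the paramagnetic state [4]: the spins are drawn uniformly and $J_a=s_a\sigma_a$. Given these couplings, the spins have the Boltzmann law. Define
$$\phi^{(N)}(t)=\frac{\operatorname{Cov}\big(H(0),H(t)\big)}{M(1-\theta^2)},$$
where the covariance includes the average over the planted couplings. Differentiating the initial law shows that $\phi^{(N)}$ is also the normalized response of the energy to the step from $\mu_{\theta'}$ to $\mu_\theta$.

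**Theorem 3.** *Let $p,c\ge3$ and $T>0$. For each $t$, the limits $\lim_N\phi^{(N)}(t)$ and $\lim_k\phi_k(t)$ exist and have a common value $\phi(t)$. Put $\tau=\int_0^\infty\phi\,dt$.*

* *(a) If $T>T_d$, then $\phi(t)\le e^{-\lambda t}$ for some $\lambda>0$, and $\tau=\lim_k\tau_k$.*
* *(b) If $T\le T_d$, then $\inf_t\phi(t)>0$.*
* *(c) There are $f,\kappa>0$, depending only on $p$ and $c$, such that for small $\varepsilon=\theta_d-\theta>0$,*
$$\phi(t)\ge f\qquad\text{for}\qquad t\le\frac{\kappa}{\varepsilon^2\,[\,\varepsilon^2+q(\theta_d+\varepsilon)-q(\theta_d)\,]}.\tag{13}$$
*In particular, $(T-T_d)^2\tau\to\infty$ as $T\downarrow T_d$.*

*Proof.* By reversibility, $\phi^{(N)}$ and $\phi_k$ are Laplace transforms of probability measures on $[0,\infty)$. We compare the moments of these measures.

The coefficients of $L\chi_A$ have absolute sum at most $C|A|$, and they involve sets of size at most $|A|+c$. Hence the coefficients of $L^n\chi_a$ have absolute sum at most $C^nn!$, on $\mathbb T$ and on every regular hypergraph. They depend only on a ball of radius $O(n)$ around $a$. So the $n$-th moment for $\phi^{(N)}$ converges to $\langle h,(-L)^nh\rangle$.

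The $n$-th moment for $\phi_k$ equals the same number once $k>n$, because $L^jh\in\mathcal H_{j+1}$. The bound $C^nn!$ makes the moment problem determinate. Both sequences of measures therefore converge weakly to the same limit, and so do their Laplace transforms.

Parts (a) and (b) now follow from Theorem 2, with dominated convergence for the statement about $\tau$.

For (c), Eq. (12) already gives a time of order $\varepsilon^{-2}$. We improve it by cancelling the linear term in (10). Let $\theta_1=\theta+\varepsilon=\theta_d$ and $\theta_2=\theta+2\varepsilon$. Let $W_1,W_2$ be the conserved quantities at these values, and let $F_1,F_2$ be their transports to $\theta$. Set
$$F=2F_1-F_2 .$$
Realize the three measures together, with $s^{(1)}$ a noisy copy of $s^{(2)}$ and $s$ a noisy copy of $s^{(1)}$. Equations (9) and (10) give
$$\Delta_iF=2\varepsilon\sum_y[Q(-x,y)-Q(x,y)]\;\mathbb E[w_1(y)-w_2(y)\mid s]+O(\varepsilon^2).$$

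The difference $w_1(y)-w_2(y)$ is a sum of at most $c$ terms $\pm(D_aW_1-D_aW_2)$. Each term is evaluated with $s^{(1)}$ and $s^{(2)}$ equal to one prescribed pattern on $\partial i$. That event has probability bounded below and is independent of the other plaquettes. By Lemmas 3 and 1(3),
$$\|w_1(y)-w_2(y)\|_2^2\le C\,\|D_aW_1-D_aW_2\|_2^2\le C\,[\,\varepsilon^2+q(\theta_2)-q(\theta_1)\,].$$
Hence
$$\mathcal E(F)\le C\varepsilon^2\,[\,\varepsilon^2+q(\theta_d+\varepsilon)-q(\theta_d)\,].$$

Since $q$ is right-continuous, the same estimate shows that $\hat W_2(\{a\})\to\hat W_1(\{a\})$ as $\varepsilon\to0$. Thus $\langle h,F\rangle\to\hat W_1(\{a\})>0$, while $\|F\|_*\le C$. Apply (11) to $\Pi_kF$ and let $k\to\infty$ to obtain (13). The bracket in (13) tends to zero, and $\varepsilon$ is asymptotically proportional to $T-T_d$. This proves the last assertion. ∎

Part (b) is a dynamical jump of the specific heat. When $N\to\infty$ is taken first, a positive fraction of the paramagnetic specific heat never relaxes, already at $T=T_d$.

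The cavity method predicts $q(\theta_d+\varepsilon)-q(\theta_d)=O(\sqrt\varepsilon)$. Under that prediction, which we do not prove, Eq. (13) gives an exponent of at least $5/2$. Unconditionally, it excludes a quadratic divergence for the energy near equilibrium. This does not contradict the value $\gamma=2$ of Ref. [1], which was fitted to deep quenches. It is compatible with the value $\gamma\approx3.2$ measured for single spins at $p=c=3$ [5].

## VI. CONCLUSIONS

Each order of the CDA is ergodic, and yet the hierarchy determines the dynamical transition. For all $p,c\ge3$, $T_d$ is the boundary between bounded and exponentially growing linear relaxation times. For $T\le T_d$ the two limits do not commute:
$$\lim_{k\to\infty}\lim_{t\to\infty}\phi_k(t)=0,\qquad \lim_{t\to\infty}\lim_{k\to\infty}\phi_k(t)>0 .$$
A closure of order $k$ resolves the free energy of the glassy state only up to distance of order $k$. Below $T_d$ the remainder is exponentially small, and so is the rate at which the closure violates the conservation law.

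Our estimates of time scales concern linear response. We have not shown that a quench from infinite temperature stalls at the out-of-equilibrium threshold computed in Ref. [1]. The exact growth of $\tau_k$ at $T_d$, and an upper bound matching (13), are also left open.

## APPENDIX A: FREE ENERGY OF THE CLOSURE

We prove Theorem 1. The right side of (3) is smooth on states and preserves invariance. Along a solution, $P_v$ is the law of a time-inhomogeneous Markov chain. In this chain, each spin touching $K_v$ flips at rate $\mathbb E_{\nu_P}[r_i\mid s_{K_v}]\in[\min r_i,1]$.

These flips connect all configurations of $K_v$. Indeed, every nonempty finite set of plaquettes has a spin that lies in exactly one of them, so the flips span $\{\pm1\}^{K_v}$. It follows that $P_v(t)\ge e^{-C_kt}P_v(0)$, and that $P_v(t)$ is bounded away from zero uniformly for $t\ge1$. The solution is therefore global and stays in a compact set of states.

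Put $\omega_v=1$ for centres and $\omega_v=1-\deg v$ otherwise. Define
$$\Phi=\sum_v\omega_v\ln\frac{P_v}{\mu_v},\qquad \mathcal F(P)=\omega_a\,D(P_a\Vert\mu_a)+\frac pc\,\omega_i\,D(P_i\Vert\mu_i),$$
where $D$ is the relative entropy and $\mu_v$ is the marginal of $\mu$ on $K_v$. Modulo a constant, $\Phi\in\mathcal H_k$. By (2), a local change of $s$ multiplies the weight $\nu_P/\mu$ by the exponential of the change in $\Phi$.

Equation (3) gives $\frac d{dt}D(P_v\Vert\mu_v)=\mathbb E_{\nu_P}L\ln(P_v/\mu_v)$. We count each pair formed by a cluster and a spin from the side of the spin, which is the mass-transport identity on $\mathbb T$. Then we symmetrize under $s\mapsto s^i$, using detailed balance for $\mu$. The result is
$$\frac{d\mathcal F}{dt}=\frac pc\,\mathbb E_{\nu_P}[r_i\Delta_i\Phi]=-\frac p{2c}\,\mathbb E_{\nu_P}\big[r_i\,\Delta_i\Phi\,(e^{\Delta_i\Phi}-1)\big]\le0 .$$
Equality forces $\mathcal E(\Phi)=0$. Since $\lambda_k>0$ by Section III, this gives $\Phi=0$ in $\mathcal H_k$. Then $\nu_P$ has the conditional probabilities of the product measure $\mu$, and so it equals $\mu$. LaSalle's invariance principle concludes the proof. ∎

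## APPENDIX B: BROADCASTING PROCESS

Draw independent uniform spins $\sigma$, draw $s\sim\mu_\theta$ independently of them, and set $J_a=s_a\sigma_a$. Then $\sigma_jm^\ell_{j\to a}$ is the conditional mean of $\sigma_j$, given the couplings in its branch and the spins at least $\ell$ generations below $j$. In the same way, $\sigma_iu^\ell_{a\to i}$ and $\sigma_aX^\ell_a$ are conditional means of $\sigma_i$ and $\sigma_a$. All three are reverse martingales in $\ell$, with symmetric laws.

The variable $\sigma_aX_a^\Lambda$ of Lemma 3 is the conditional mean of $\sigma_a$, given the couplings other than $J_a$ and the spins outside $\Lambda$. As $\Lambda$ grows, these $\sigma$-fields decrease to the same limit as those defining $X_a^\ell$. Hence $X_a^\Lambda\to X_a$ in $L^2$.

The laws of these conditional means evolve by two operations [13]. At a plaquette, independent means are multiplied together and by $\theta$. At a spin, two means $x,y$ are combined into $x\oplus y$, whose law is given by
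$$\mathbb E\,g(x\oplus y)=\mathbb E\Big[(1+xy)\,g\Big(\frac{x+y}{1+xy}\Big)\Big],\tag{B1}$$
with $x$ and $y$ independent on the right side.

*Proof of Lemma 1.* Part (2) follows from the reverse martingale property, the independence of the branches, and the identity $\mathbb E[\sigma_ag(x)]=\mathbb E[x\,g(x)]$ for $x=\sigma_aX_a$.

In the coupling of part (3), the couplings $J^{(1)}$ are noisy copies of $J^{(2)}$. So $\sigma_aX_a^{(1),\ell}$ is a conditional expectation of $\sigma_aX_a^{(2),\ell}$. Pythagoras' theorem and the limit $\ell\to\infty$ give (3). They also show that $q_\ell$ is nondecreasing in $\theta$. As a decreasing limit of continuous nondecreasing functions, $q$ is nondecreasing and right-continuous.

Averaging (B1) over signs gives
$$\mathbb E(x\oplus y)^2=\mathbb E\,\frac{x^2+y^2-2x^2y^2}{1-x^2y^2}\le\mathbb Ex^2+\mathbb Ey^2 .$$
Hence $q_{\ell+1}\le(c-1)\theta^2q_\ell^{p-1}\le(c-1)q_\ell^2$. As soon as $(c-1)q_\ell<1$ for some $\ell$, the decay is doubly exponential. This condition is open in $\theta$ and holds for small $\theta$. Therefore $\theta_d>0$ and, provided $\theta_d<1$, $q(\theta_d)\ge1/(c-1)$.

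Finally, $\mathbb E\sqrt{1-x^2}$ is multiplicative under $\oplus$. So $b_\ell=\mathbb E\sqrt{1-(m^\ell)^2}$ satisfies $b_0=0$ and
$$b_{\ell+1}\le\big[\sqrt{1-\theta^2}+(p-1)b_\ell\big]^{c-1}.$$
For $\theta$ close to one, this keeps $b_\ell\le1/(4p^2)$ for all $\ell$. Thus $\theta_d<1$. ∎

*Proof of Lemma 2.* The idea is that a law which barely moves under one iteration is a subsolution at a slightly lower temperature. We use a form of the less-noisy order between channels, a known tool in broadcasting problems [14,15], and we prove the properties that we need.

*Step 1: an order preserved by the recursion.* For a symmetric variable $x\in[-1,1]$ and $|z|<1$, let
$$G_x(z)=\mathbb E\,\frac1{1-zx}=1+\mathbb E\,\frac{z^2x^2}{1-z^2x^2}.$$
Write $x\preceq x'$ if $G_x\le G_{x'}$ for all $z$. Letting $z\to0$ shows that this implies $\mathbb Ex^2\le\mathbb Ex'^2$.

Multiplication by an independent $y$ preserves the order, since $G_{xy}(z)=\mathbb E\,G_x(zy)$. The operation $\oplus\,y$ with $|y|<1$ also preserves it. Indeed, for $g(x)=(1-zx)^{-1}$, the integrand in (B1) is
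$$\frac{(1+xy)^2}{(1-zy)(1-z'x)},\qquad z'=\frac{z-y}{1-zy}\in(-1,1).$$
As a function of $x$, this is an affine function plus a nonnegative multiple of $(1-z'x)^{-1}$, or of $x^2$ if $z'=0$. Hence the map $\mathcal B_\theta$, which sends the law of $\sigma_iu^\ell$ to that of $\sigma_iu^{\ell+1}$, is monotone. Its explicit dependence on $\theta$ is only an overall factor $\theta$.

*Step 2: the choice of $\theta'$.* Put $v_\ell(\theta)=\mathbb E(u^\ell)^2=\theta^2q_{\ell-1}^{\,p-1}$ and $v=\lim_\ell v_\ell$. Set $v=1$ on $[1,\infty)$. The function $v$ takes values in $[0,1]$ and is upper semicontinuous. So $v(\vartheta)-\vartheta/\delta$ attains its maximum over $\vartheta\ge\theta_d$ at some $\theta'$. Necessarily $\theta'\le\theta_d+\delta$, and
$$v(\theta'+\eta)\le v(\theta')+\eta/\delta\qquad\text{for all }\eta\ge0.\tag{B2}$$

*Step 3: subsolutions.* Work at $\theta'$, and let $x_\ell=\sigma_iu^\ell_{a\to i}$. Then $|x_\ell|\le\theta'\le\bar\theta:=\theta_d+\delta_0<1$. Since $x_{\ell+1}$ is a conditional expectation of $x_\ell$, Taylor's formula gives
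$$G_{x_\ell}(z)-G_{x_{\ell+1}}(z)\le z^2(1-\bar\theta)^{-3}(v_\ell-v_{\ell+1}).$$
If $\eta\ge0$ and $\theta'+\eta<1$, then $\mathcal B_{\theta'+\eta}x_\ell$ has the law of $(1+\eta/\theta')x_{\ell+1}$. The second expression for $G$ gives
$$G_{(1+\eta/\theta')x_{\ell+1}}(z)-G_{x_{\ell+1}}(z)\ge2\eta z^2\,v(\theta_d).$$
Take
$$\eta=C_0(v_\ell-v_{\ell+1}),\qquad C_0=\big[2v(\theta_d)(1-\bar\theta)^3\big]^{-1}.$$
The two inequalities show that $x_\ell\preceq\mathcal B_{\theta'+\eta}x_\ell$. Moreover $x_\ell\preceq\pm(\theta'+\eta)$, which is the law of the first generation at $\theta'+\eta$. Iterating $\mathcal B_{\theta'+\eta}$ and using its monotonicity, we obtain
$$v_\ell(\theta')\le v(\theta'+\eta).$$
This inequality is trivially true when $\theta'+\eta\ge1$.

*Step 4: the rate.* Let $d_\ell=v_\ell(\theta')-v(\theta')$. By Step 3 and (B2), $d_\ell\le(C_0/\delta)(d_\ell-d_{\ell+1})$. That is,
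$$d_{\ell+1}\le(1-\delta/C_0)\,d_\ell .$$
Finally, $q_\ell^p-q^p\le2(q_\ell^{p-1}-q^{p-1})\le2d_{\ell+1}/\theta_d^2$, which proves the lemma. ∎
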